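# Least Mean Square Tracking Without Excitation: A Sharp Error Bound Under Markov Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the time-averaged excess mean square error of the least mean square (LMS) algorithm when the parameter is driven by a stationary irreducible finite-state Markov chain. The regression vectors have length at most one and may depend on the present regime and the $d$ preceding ones. They need not be exciting, stationary, or mixing. The noise is centered and uncorrelated given the regimes and regressors. The bound is a closed-form expression in the asymptotic covariance operator of the chain, valid for every step size $0<\mu<2$. In dimension $r\ge2$ it is the exact worst-case error if the parameter values lie in an affine hyperplane, and it is within a factor $1-1/r$ of that error otherwise. For $r\ge2$, $\mu\le1$, a fixed positive noise level, and a fixed chain slowed by a factor $\varepsilon$, the worst-case error has order $\mu+\min\{1,\varepsilon/\mu+\varepsilon d\}$. For $d=0$, the lag term equals that of a fully excited filter, for all parameter values, if and only if the chain is reversible. Over reversible models with $d=0$ and given bounds on the noise variance and the mean square increment, suitably tuned LMS is exactly minimax among all causal estimators.

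**Index Terms**—Adaptive filtering, Markov chain, minimax tracking, parameter drift, persistent excitation, regime switching, reversibility.

## I. INTRODUCTION

How well does the LMS algorithm follow a parameter that jumps according to a Markov chain, when nothing guarantees that the regressors excite every direction? We answer this question for the unmodified algorithm, with no projection and no leakage. The answer depends on how far the chain is from being reversible and on how long the regressors remember its past.

### A. Motivation

Yin and Krishnamurthy [18] studied LMS for a parameter with transition matrix $I+\varepsilon Q$ and derived a regime-switching differential equation as its limit. Two of their examples are multiuser detection in code division multiple access (CDMA) networks and autoregression with Markov regime. In both, the regime determines the law of the regressor as well as the parameter.

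Their analysis requires a positive definite regressor covariance in every regime, and its constants depend on the smallest eigenvalue. The designer often has no control over this eigenvalue. For instance, a direction that is excited while a user transmits may be almost silent after that user leaves.

Without excitation, the LMS weights can drift far from the parameter [1], [16]. A jump can then increase the squared weight error by an amount proportional to the size of the weights. It is therefore not evident that slow switching yields any small error bound that is free of the eigenvalues.

### B. Main Results

Let $b$ be the centered parameter, viewed as a function of the regime, and let $\Sigma$ be the asymptotic covariance operator of the chain. Let $\sigma^2$ bound the noise variance. Under the assumptions of Section II, we prove the following.

1) The long-run excess mean square error is at most
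$$\frac{\mu\sigma^2}{2-\mu}+\frac{4}{(2-\mu)^2}\Big\langle b,\Big(I+\frac{\Sigma}{\tau}\Big)^{-1}b\Big\rangle,\qquad \tau=d+\frac{2-\mu}{\mu}.\tag{1}$$
Over $N$ steps there is an additional $O(1/N)$ term that does not involve the mixing time of the chain (Theorem 3.1).

2) If $r\ge2$ and the parameter values lie in an affine hyperplane, then (1) is the exact supremum over the admissible signals. This holds for every chain, every step size, and every $d$. Without the hyperplane condition, at most a fraction $1/r$ of the second term is lost (Theorem 3.2).

3) For a slow chain and $\mu\le1$, the error is $O(\mu+\varepsilon/\mu+\varepsilon d)$ with no excitation. For $r\ge2$, regressors that remember the regime for about $1/\varepsilon$ steps can prevent tracking, however small $\varepsilon$ is (Corollary 4.1 and Section V-C).

4) For $d=0$, the second term of (1) equals the lag error of a fully excited filter, for all parameter values, exactly when the chain is reversible. For $m$ states and $\mu\le1$, the ratio of the two is at most $1/\sin^2(\pi/m)$, and this constant is best possible (Theorem 4.2).

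5) Over reversible models with $d=0$ and a given bound on the mean square increment, no causal estimator has a smaller worst-case error than tuned LMS. This includes estimators that know the model (Theorem 4.4).

### C. Context

The statistical theory of tracking goes back to [17]; see also [3]. For a random walk parameter, the steady-state error follows from an energy relation [19], because the increments are uncorrelated with the current weight error. That property fails for a Markov chain. Dependent signals and general parameter variations are treated in [8] and [9] under excitation conditions, and a recent study of momentum LMS beyond stationarity is [13]. Markovian parameters are considered in [18] and, for sign-error algorithms, in [10].

The deterministic theory [4], [11] needs no excitation, but it compares LMS with a constant parameter. The tracking bounds of [12] and [14] allow a moving parameter by keeping the weights in a bounded set. Regimes with singular covariances also arise in continual linear regression [6], where they are assumed to share a common solution.

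Formula (1) connects the two theories. For a slow reversible chain with $d=0$, it gives the classical random walk formula to first order. As $d\to\infty$, it becomes the deterministic bound with the constant comparator $E\theta_0$. To our knowledge, neither (1) nor its attainability was known.

Several of our tools are borrowed. The energy relation is that of [4], [11], and [19], and moments conditioned on the regime are standard for jump linear systems [5]. Reversibility plays a related role in Ball's Markov type inequality [2]. Symmetrized inverses appear in the potential theory of nonreversible chains [7], and the bound $\cot(\pi/m)$ obtained from a cycle decomposition appears in [15].

Two steps are new. We apply the energy relation a second time, to the conditional means. We then show that one weakly excited direction makes the resulting inequality tight.

Below, $z'$ is the transpose of $z$ and $|z|$ is its Euclidean norm. The longer proofs are in the Appendix.

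## II. FORMULATION

The observations are
$$y_n=\varphi_n'\theta_n+e_n,\qquad n\ge0,\tag{2}$$
with regressor $\varphi_n\in\mathbb R^r$, parameter $\theta_n\in\mathbb R^r$, and scalar noise $e_n$.

### A. Assumptions on the Markov Chain

**(A1)** The regime $\{\alpha_n:n\in\mathbb Z\}$ is a stationary irreducible Markov chain on $\{1,\dots,m\}$ with transition matrix $P=(p_{ij})$ and stationary distribution $\nu$. The parameter is $\theta_n=a_{\alpha_n}$, where $a_1,\dots,a_m\in\mathbb R^r$ are not all equal.

The chain may be periodic, and the $a_i$ need not be distinct. Put
$$\bar a=E\theta_0,\qquad b_i=a_i-\bar a,\qquad V=E|\theta_0-\bar a|^2 .$$
For scalar or vector functions of the regime, let $\langle f,g\rangle=\sum_i\nu_if_i'g_i$, with norm $\|\cdot\|$. Let $\mathcal H$ be the subspace of functions with mean zero. Thus $b\in\mathcal H$ and $\|b\|^2=V$.

The operator $P$ and its adjoint act coordinatewise by
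$$(Pf)_i=E[f_{\alpha_{n+1}}\mid\alpha_n=i],\qquad (P^*f)_i=E[f_{\alpha_{n-1}}\mid\alpha_n=i].$$
Both are contractions that preserve $\mathcal H$. The chain is reversible when $P=P^*$. By irreducibility, $I-P$ has an inverse $G$ on $\mathcal H$. Define on $\mathcal H$
$$\Sigma=G+G^*-I=G(I-PP^*)G^*.\tag{3}$$
The second expression shows that $\Sigma$ is positive semidefinite. The number $\langle f,\Sigma f\rangle$ is the asymptotic variance of $N^{-1/2}\sum_{n<N}f_{\alpha_n}$ for scalar $f\in\mathcal H$.

### B. LMS Algorithm

For a step size $0<\mu<2$ and a deterministic $\widehat\theta_0$, the algorithm is
$$\widehat\theta_{n+1}=\widehat\theta_n+\mu\varphi_n(y_n-\varphi_n'\widehat\theta_n).\tag{4}$$
Without excitation, the parameter need not be identifiable. We therefore measure performance by the excess mean square error
$$J_N=\frac1N\sum_{n=0}^{N-1}E|\varphi_n'(\theta_n-\widehat\theta_n)|^2,\qquad J=\limsup_{N\to\infty}J_N.\tag{5}$$

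### C. Assumptions on the Signals

Fix an integer $d\ge0$ and a number $\sigma\ge0$.

**(A2)** There are random maps $\phi_n$ from $\{1,\dots,m\}^{d+1}$ to the closed unit ball of $\mathbb R^r$, with the family $\{\phi_n\}$ independent of the chain, such that
$$\varphi_n=\phi_n(\alpha_{n-d},\dots,\alpha_n).\tag{6}$$

**(A3)** Given the chain and all the regressors, the $e_n$ are uncorrelated, with mean zero and variance at most $\sigma^2$.

*Remark 2.1:* The joint law of the maps $\phi_n$ is arbitrary. The case $d=0$ already contains every sequence in the unit ball that is independent of the chain, including every deterministic sequence. It also allows a different such sequence in each regime. Section V relaxes both assumptions.

We write $J_d^*$ for the supremum of $J$ over all signals satisfying (A2) and (A3), with the chain, the $a_i$, $\mu$, and $\sigma$ held fixed.

## III. WORST-CASE TRACKING ERROR

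### A. Mean Square Error Bounds

Define
$$\kappa=\frac{2-\mu}{\mu},\qquad\tau=\kappa+d,\qquad L_d=\frac4{(2-\mu)^2}\big\langle b,(I+\Sigma/\tau)^{-1}b\big\rangle.\tag{7}$$

**Theorem 3.1:** Under (A1)–(A3), for every $N\ge1$,
$$J_N\le\frac{\mu\sigma^2}{2-\mu}+L_d+\frac{c_0}N,\qquad c_0=\frac{2|\widehat\theta_0-\bar a|^2+4V}{\mu(2-\mu)}.\tag{8}$$

### B. Attainability of the Bound

**Theorem 3.2:** Assume (A1) and $r\ge2$. Then
$$\Big(1-\frac1r\Big)L_d\le J_d^*-\frac{\mu\sigma^2}{2-\mu}\le L_d.\tag{9}$$
If $a_1,\dots,a_m$ lie in an affine hyperplane, then
$$J_d^*=\frac{\mu\sigma^2}{2-\mu}+L_d .$$
Both assertions remain true if the supremum is restricted to independent Gaussian noise and to regressors of unit length that, given the chain, are independent with mean zero and positive definite covariances.

The hyperplane condition holds if one coefficient of the parameter does not switch, and it holds whenever $m\le r$. In these cases, serial dependence and nonstationarity of the maps $\phi_n$ add nothing to the worst case.

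The nearly extremal regressors excite one direction very weakly, and the weight along that direction becomes large. Small movements of this large weight absorb energy in some regimes and release it in others. The energy relation holds separately in each regime, but this transfer leaves only its average as an effective constraint. That is why a closed form exists.

### C. Regressors With Memory

The window process $\zeta_n=(\alpha_{n-d},\dots,\alpha_n)$ is a stationary irreducible chain on the words of positive probability. Regressors with memory $d$ for $\alpha_n$ have memory zero for $\zeta_n$. The next identity therefore reduces both theorems to the case $d=0$.

**Lemma 3.3:** Let $\widetilde\Sigma$ be the operator (3) of the window chain, and let $\widetilde b(\zeta_n)=b_{\alpha_n}$. Then
$$\big\langle\widetilde b,(I+\widetilde\Sigma/\kappa)^{-1}\widetilde b\big\rangle=\big\langle b,(I+\Sigma/(\kappa+d))^{-1}b\big\rangle.\tag{10}$$

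Thus the memory $d$ of the regressors is added to the time constant $\kappa$ of the algorithm.

## IV. SLOW CHAINS, REVERSIBILITY, AND OPTIMALITY

### A. Infrequent Jumps

**Corollary 4.1:** Assume (A1), and let $p=\max_i(1-p_{ii})$. Then
$$L_d\le\frac{4V}{(2-\mu)^2}\,\frac{p\tau}{1-p+p\tau}.\tag{11}$$
Equality holds if the chain advances around a cycle with probability $p$ and otherwise stays in place. For $\mu\le1$, we have $L_d\le4Vp(1/\mu+d)$.

If in addition $r\ge2$, $\sigma>0$, and $P=I+\varepsilon Q$, then
$$J_d^*\asymp\mu+\min\{1,\ \varepsilon/\mu+\varepsilon d\},\tag{12}$$
where the constants depend only on $Q$, the $a_i$, and $\sigma$.

*Proof:* Write $P=(1-p)I+pP_1$. The matrix $P_1$ is stochastic and irreducible, with stationary distribution $\nu$. Its operator $\Sigma_1$ satisfies $\Sigma+I=(\Sigma_1+I)/p$. Hence $\Sigma\succeq(1-p)I/p$, which gives (11). If $P_1$ is a cyclic permutation, then $\Sigma_1=0$ by (3), and equality holds.

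For $\mu\le1$, we have $\tau\ge1$ and $\tau/(2-\mu)^2\le1/\mu+d$. This gives the second bound.

If $P=I+\varepsilon Q$, then $\Sigma\preceq(C/\varepsilon)I$ with $C$ depending only on $Q$. Thus $L_d\ge V\varepsilon\tau/(C+\varepsilon\tau)$. Also $L_d\le4V$ and $\tau\ge1/\mu+d$. Now (12) follows from (9). ∎

As $d\to\infty$, $L_d$ increases to $4V/(2-\mu)^2$. This exceeds $V$, an error guaranteed by the constant estimate $\bar a$. The same value is reached at $d=0$ by a deterministic cycle, for which $p=1$. Since the $a_i$ may repeat, this includes arbitrarily slow periodic switching with regressors that depend on the phase.

For comparison, suppose that the estimates are projected onto a closed convex set of diameter $D$ containing the $a_i$. Each jump then adds at most $D^2$ to the squared weight error. The energy relation bounds the noise-free error by $pD^2/(\mu(2-\mu))$ for every $d$, as in [12]. For a fixed slow chain, this guarantee has a better order than $L_d$ only when $d\gg1/\mu$.

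For $r=1$ and $\mu\le1$, the noise-free iterates stay in a bounded interval without projection. Hence the equality in Theorem 3.2 cannot hold without some condition on the dimension.

### B. The Role of Reversibility

As a benchmark, consider the filter $x_{n+1}=x_n+\mu(\theta_n-x_n)$, which sees every coordinate at every step without noise. Let $L^\circ$ be its stationary error $E|\theta_n-x_n|^2$. Put
$$B=G+(1/\mu-1)I,\qquad B_s=(B+B^*)/2 .$$

**Theorem 4.2:** Under (A1),
$$L^\circ=\frac{2\langle b,B^{-1}b\rangle}{\mu(2-\mu)},\qquad L_0=\frac{2\langle b,B_s^{-1}b\rangle}{\mu(2-\mu)}.\tag{13}$$
Moreover, the following hold.

i) We have $L_0\ge L^\circ$. Equality holds for every choice of $a_1,\dots,a_m$ if and only if the chain is reversible.

ii) If $\mu\le1$, then $L_0\le L^\circ/\sin^2(\pi/m)$. For each $m\ge2$, this constant is best possible.

iii) If the chain is reversible, $\mu\le1$, and (A2) and (A3) hold with $d=0$, then
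$$J\le\frac{\mu\sigma^2}{2-\mu}+\frac{E|\theta_1-\theta_0|^2}{\mu(2-\mu)}.\tag{14}$$

The right side of (14) is the classical steady-state formula for a random walk parameter and regressors of unit length. It thus remains an upper bound for reversible chains, with regime-dependent regressors and no excitation. For a cyclic chain, by contrast, (11) shows that $L_0$ depends on the $a_i$ only through $V$. Making the individual jumps small does not reduce it.

*Remark 4.3:* Take $r=1$, $\varphi_n=1$, $e_n=0$, and let $\theta_n=\pm1$ change sign with probability $\varepsilon$. By (13), the stationary error of LMS is
$$L^\circ=\frac{4\varepsilon}{(2-\mu)(\mu+2\varepsilon-2\mu\varepsilon)}.$$
This tends to $2/3$ when $\varepsilon=\mu\to0$. Hence the estimate $O(\mu+\varepsilon+\varepsilon^2/\mu)$ in [18, Th. 3.1] cannot hold as stated. A term $\varepsilon/\mu$ is needed, in agreement with the switching differential equation of that paper. Our proofs use no result of [18].

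### C. Minimax Optimality

Fix $r\ge1$ and $\Delta,\sigma>0$. Let $\mathcal C$ be the class of models satisfying (A1)–(A3) with $d=0$, a reversible chain with any number of states, and $E|\theta_1-\theta_0|^2\le\Delta$. The class contains both rare large jumps and frequent small ones.

A causal estimator takes $\widehat\theta_n$ to be any measurable function of $\varphi_0,\dots,\varphi_n$ and $y_0,\dots,y_{n-1}$. Its error is again defined by (5). Put
$$M=\tfrac12\Big(\Delta+\sqrt{\Delta^2+4\Delta\sigma^2}\Big).$$

**Theorem 4.4:** LMS with $\mu=M/(M+\sigma^2)$ has $J\le M$ on every model in $\mathcal C$. For every $M'<M$, there is a model in $\mathcal C$ on which every causal estimator has $J\ge M'$, even if it knows the model.

The lower bound comes from the classical Kalman filter for a random walk. The new content is that LMS meets it throughout $\mathcal C$.

## V. EXAMPLES

In the first two examples, (A3) need not hold. We use the following version of Theorem 3.1. Let $D$ be the diameter of $\{a_1,\dots,a_m,\widehat\theta_0\}$.

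**Theorem 5.1:** Assume (A1). Suppose that $|\varphi_n|\le1$ and $|\varphi_n-\bar\varphi_n|\le\delta$ for a sequence $\{\bar\varphi_n\}$ satisfying (A2). Suppose also that $Ee_n^2\le\sigma^2$ and $E[\varphi_ne_n\mid\varphi_k,e_k,\ k<n]=0$. Then
$$\sqrt{J_N}\le\sqrt{L_d+c_0/N}+\frac{\sigma\sqrt\mu}{\sqrt2-\sqrt\mu}+2\delta DN^2.\tag{15}$$

### A. Adaptive Multiuser Detection

As in [18, Sec. V-B], let $\alpha_n$ be the set of active users, $\varphi_n$ the received vector, and $y_n$ the training symbol. Assume that the data symbols and channel noise are bounded, independent and identically distributed over time, and independent of the chain. Scale the signals so that $|\varphi_n|\le1$.

Let $a_i$ be a linear minimum mean square error receiver for the active set $i$. Its normal equations give the orthogonality required in Theorem 5.1, which applies with $d=\delta=0$.

If users enter and leave as independent two-state chains, the regime is reversible. For $\mu\le1$, Theorem 4.2 and its proof give
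$$\sqrt J\le\Big(\frac{E|\theta_1-\theta_0|^2}{\mu(2-\mu)}\Big)^{1/2}+\frac{\sigma\sqrt\mu}{\sqrt2-\sqrt\mu}.$$
The number of users and their relative powers enter only through $\sigma$ and the mean square increment of the optimal receiver.

### B. Autoregression With Markov Regime

Let $\varphi_n=(y_{n-1},\dots,y_{n-r})'$, with zero initial data and $\widehat\theta_0=0$. Suppose that each $a_i$ has $\ell_1$ norm at most $\rho\in(0,1)$. Let $\{e_n\}$ be a martingale difference sequence independent of the chain, with $|e_n|\le(1-\rho)/\sqrt r$. Its variance may vanish for arbitrarily long periods.

By induction, $|y_n|\le1/\sqrt r$, so $|\varphi_n|\le1$. Define $\bar\varphi_n$ by restarting the autoregression from zero at time $\max\{0,n-d\}$. This sequence satisfies (A2). The difference of the two solutions contracts in maximum norm by a factor $\rho$ every $r$ steps, so we may take $\delta=\rho^{\lfloor d/r\rfloor}$.

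Choose $d=r\lceil3\log N/\log(1/\rho)\rceil$. For $\mu\le1$, Theorem 5.1 and Corollary 4.1 give
$$J_N\le C\Big(\mu\sigma^2+\frac p\mu+pd+\frac1{\mu N}\Big)$$
with an absolute constant $C$.

### C. Loss of Tracking With Two Taps

The term $\varepsilon d$ in (12) can be seen directly. Let $\alpha_n=\pm1$ change sign with probability $\varepsilon\le1/2$, let $\theta_n=(\alpha_n,0)'$, and let $e_n=0$. For $d\ge1$, put
$$\beta=\frac{\pi}{4d},\qquad\psi_n=\beta\sum_{j=1}^d\alpha_{n-j},\qquad x_n=\frac{(\sin\psi_n,\cos\psi_n)'}{\sqrt2\,\kappa\sin\beta},\qquad u_n=x_{n+1}-x_n .$$

If $\alpha_n=\alpha_{n-d}$, then $u_n=0$, and we set $\varphi_n=0$. Otherwise,
$$u_n=(\sqrt2/\kappa)\,\alpha_n(\cos\bar\psi_n,-\sin\bar\psi_n)',$$
where $\bar\psi_n=(\psi_n+\psi_{n+1})/2$ lies in $[-\pi/4,\pi/4]$. Since $|x_{n+1}|=|x_n|$,
$$u_n'(\theta_n-x_n)=|u_n|\cos\bar\psi_n+\tfrac12|u_n|^2\in\big[\,|u_n|^2/\mu,\ \sqrt2\,|u_n|^2/\mu\,\big].$$
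In this case, set $\varphi_n=u_n/\sqrt{\mu u_n'(\theta_n-x_n)}$, so that $1/\sqrt2\le|\varphi_n|^2\le1$.

These regressors satisfy (A2), and $x_n$ solves (4). Whenever $\alpha_n\ne\alpha_{n-d}$, the squared prediction error is at least $|u_n|^2/\mu^2>1/2$. The initial value does not affect $J$ (Appendix A), so
$$J\ge\tfrac14\big(1-(1-2\varepsilon)^d\big).$$
For $d=\lceil1/\varepsilon\rceil$, this exceeds $1/5$ for every step size.

With this choice of $d$, the probability of exactly one jump in the window tends to $1/e$ as $\varepsilon\to0$. On that event, $\bar\psi_n$ is asymptotically uniform on $[-\pi/4,\pi/4]$. Tracking therefore fails even though the unconditional matrix $E\varphi_n\varphi_n'$ stays uniformly positive definite.

## VI. CONCLUSION

For bounded regressors with finite memory of the regime, LMS needs no excitation to track a slow Markov parameter. Under (A1)–(A3), formula (1) bounds its error. The formula is the exact worst case as soon as $r\ge2$ and one direction of the parameter is constant.

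Two questions remain open. One is the exact worst case within the interval (9) when the parameter values affinely span $\mathbb R^r$. The other is how the worst case decreases when a lower bound on the conditional covariances is prescribed.

## APPENDIX: PROOFS OF RESULTS

### A. Preliminaries

Let $|\phi|\le1$ and $x,c\in\mathbb R^r$. Put $\eta=\phi'(c-x)$ and $u=\mu\eta\phi$. Since $u'(c-x)=\mu\eta^2$ and $|u|^2\le\mu^2\eta^2$, we have the energy relation
$$\kappa|u|^2\le\mu(2-\mu)\eta^2\le2u'c+|x|^2-|x+u|^2.\tag{16}$$
Taking $c=0$ gives
$$|(I-\mu\phi\phi')x|^2\le|x|^2-\mu(2-\mu)(\phi'x)^2.\tag{17}$$
All these inequalities are equalities when $|\phi|=1$.

By linearity, $\widehat\theta_n=\bar a+x_n+z_n$, where $x_0=\widehat\theta_0-\bar a$, $z_0=0$, and
$$x_{n+1}=x_n+u_n,\qquad u_n=\mu\eta_n\varphi_n,\qquad\eta_n=\varphi_n'(b_{\alpha_n}-x_n),$$
$$z_{n+1}=(I-\mu\varphi_n\varphi_n')z_n+\mu\varphi_ne_n .$$
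The error in (5) is $\eta_n-\varphi_n'z_n$.

Assume (A3), and condition on the chain and the regressors. Then $\eta_n$ is fixed, while $z_n$ has mean zero and is uncorrelated with $e_n$. Therefore
$$J_N=\frac1N\sum_{n<N}E\eta_n^2+\frac1N\sum_{n<N}E(\varphi_n'z_n)^2.\tag{18}$$
Applying (17) to $z_n$ and summing gives
$$\mu(2-\mu)\sum_{n<N}E(\varphi_n'z_n)^2\le N\mu^2\sigma^2-E|z_N|^2.\tag{19}$$
Equality holds in (19) if $|\varphi_n|=1$ and the conditional noise variance is $\sigma^2$.

Finally, let $x_n$ and $\tilde x_n$ solve the noise-free recursion from two bounded, possibly random, initial values. By (17),
$$\mu(2-\mu)\sum_n|\varphi_n'(x_n-\tilde x_n)|^2\le|x_0-\tilde x_0|^2 .$$
By Minkowski's inequality, the initial value does not affect the upper or lower limit of $N^{-1}\sum_{n<N}E\eta_n^2$.

### B. Proof of Lemma 3.3

Assume $d\ge1$, and mark the operators of the window chain with a tilde. For $0\le j\le d$ and $f\in\mathcal H$, define $(T_jf)(\zeta_n)=f_{\alpha_{n-j}}$. The Markov property gives
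$$\widetilde PT_0=T_0P,\qquad\widetilde PT_j=T_{j-1}\quad(j\ge1),$$
$$\widetilde P^*T_d=T_dP^*,\qquad\widetilde P^*T_j=T_{j+1}\quad(j<d).$$
Applying $I-\widetilde P$ and $I-\widetilde P^*$, respectively, verifies that
$$\widetilde GT_j=T_0G+\sum_{k=1}^jT_k,\qquad\widetilde G^*T_j=T_dG^*+\sum_{k=j}^{d-1}T_k .$$
It follows that $\widetilde\Sigma T_j$ does not depend on $j$:
$$\widetilde\Sigma T_j=S:=T_0G+T_dG^*+\sum_{k=1}^{d-1}T_k .$$
Consequently,
$$\widetilde\Sigma S=S\big(G+G^*+(d-1)I\big)=S(\Sigma+dI).$$
Also $T_0^*T_k=(P^*)^k$ and $G^*=\sum_{k<d}(P^*)^k+(P^*)^dG^*$. Hence $T_0^*S=\Sigma$.

Let $f=(\Sigma+\tau I)^{-1}b$. Then
$$(\widetilde\Sigma+\kappa I)(T_0b-Sf)=Sb+\kappa T_0b-S(\Sigma+\tau I)f=\kappa T_0b .$$
Since $\widetilde b=T_0b$, the left side of (10) equals
$$\langle T_0b,T_0b-Sf\rangle=\langle b,b-\Sigma f\rangle=\tau\langle b,f\rangle .$$
This is the right side of (10). ∎

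### C. Proof of Theorem 3.1

By (18) and (19), it suffices to prove, under (A1) and (A2) alone, that
$$\sum_{n<N}E\eta_n^2\le NL_d+c_0.\tag{20}$$
Passing to the window chain leaves $V$ and $c_0$ unchanged. By Lemma 3.3, we may therefore take $d=0$. By conditioning on $\{\phi_n\}$, we may also take these maps to be deterministic.

*Step 1: Conditional means.* Define functions of the regime by
$$X_n(i)=E[x_n\mid\alpha_n=i],\qquad U_n(i)=E[u_n\mid\alpha_n=i],\qquad W_n=X_n+U_n .$$
The vector $x_{n+1}$ is a function of $\alpha_0,\dots,\alpha_n$. It is thus conditionally independent of $\alpha_{n+1}$ given $\alpha_n$. Hence
$$U_n(i)=\mu\phi_n(i)\phi_n(i)'\big(b_i-X_n(i)\big),\qquad X_{n+1}=P^*W_n.\tag{21}$$

*Step 2: Two uses of the energy relation.* Apply (16) along the trajectory, take expectations, and sum. This gives
$$\mu(2-\mu)\sum_{n<N}E\eta_n^2\le|x_0|^2+2\sum_{n<N}\langle U_n,b\rangle.\tag{22}$$

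By (21), relation (16) also applies with $x=X_n(i)$, $c=b_i$, and $u=U_n(i)$. Let $H=I-PP^*\succeq0$, so that $\|W_n\|^2=\langle W_n,HW_n\rangle+\|X_{n+1}\|^2$. Averaging (16) over $i$ gives
$$0\le2\langle U_n,b\rangle-\kappa\|U_n\|^2-\langle W_n,HW_n\rangle+\|X_n\|^2-\|X_{n+1}\|^2.\tag{23}$$

*Step 3: Completing squares.* Put $f=(\Sigma+\kappa I)^{-1}b$ and $g=G^*f$. By (3),
$$(I-P)\Sigma f=Hg,\qquad\langle g,Hg\rangle=\langle f,\Sigma f\rangle .$$
We have $b=\kappa f+\Sigma f$ and $U_n=(I-P^*)W_n+X_{n+1}-X_n$. Therefore
$$\langle U_n,b\rangle=\kappa\langle U_n,f\rangle+\langle W_n,Hg\rangle+\langle X_{n+1}-X_n,\Sigma f\rangle .$$
Add $2\langle U_n,b\rangle$ to both sides of (23), and substitute this identity on the right. With $\Psi_n=\|X_n-2\Sigma f\|^2$, we obtain
$$\begin{aligned}2\langle U_n,b\rangle&\le\kappa\big[4\langle U_n,f\rangle-\|U_n\|^2\big]+\big[4\langle W_n,Hg\rangle-\langle W_n,HW_n\rangle\big]+\Psi_n-\Psi_{n+1}\\&\le4\kappa\|f\|^2+4\langle g,Hg\rangle+\Psi_n-\Psi_{n+1}\\&=4\langle f,b\rangle+\Psi_n-\Psi_{n+1}.\end{aligned}$$

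The function $X_0$ is the constant $x_0$, which is orthogonal to $\Sigma f$. Also $\|\Sigma f\|\le\|b\|$, because $\Sigma\succeq0$. Thus $\Psi_0\le|x_0|^2+4V$. Summing over $n$ and using (22) yields
$$\mu(2-\mu)\sum_{n<N}E\eta_n^2\le4N\langle f,b\rangle+2|x_0|^2+4V .$$
Since $4\langle f,b\rangle=\mu(2-\mu)L_0$, this is (20). ∎

### D. Proof of Theorem 3.2

The upper bound is Theorem 3.1. For the lower bound, we may again take $d=0$.

For a unit vector $\omega\in\mathbb R^r$, put
$$f=(I-\omega\omega')(\Sigma+\kappa I)^{-1}b,\qquad\Gamma_\omega=\langle f,b\rangle,\qquad\Gamma=\langle b,(\Sigma+\kappa I)^{-1}b\rangle .$$
The projection commutes with $\Sigma$, so $\Gamma_\omega=\langle f,(\Sigma+\kappa I)f\rangle$.

The average of $\Gamma_\omega$ over an orthonormal basis is $(1-1/r)\Gamma$. We can therefore choose $\omega$ with $\Gamma_\omega\ge(1-1/r)\Gamma>0$. Under the hyperplane condition, we choose $\omega$ with $\omega'b_i=0$ for all $i$, and then $\Gamma_\omega=\Gamma$. It suffices to show that
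$$J_0^*\ge\frac{\mu\sigma^2}{2-\mu}+\frac{4\Gamma_\omega}{\mu(2-\mu)}.\tag{24}$$

*Step 1: Mean updates that are feasible on average.* Fix $0<\gamma<2$. Put $U^0=\gamma f$, $X^0=(G^*-I)U^0$, and
$$s_i=2(U_i^0)'(b_i-X_i^0)-\frac2\mu|U_i^0|^2 .$$
By (3), $2\langle U^0,X^0\rangle=\langle U^0,(\Sigma-I)U^0\rangle$. Hence the mean of $s$ is
$$\bar s=2\langle U^0,b\rangle-\langle U^0,(\Sigma+\kappa I)U^0\rangle=\gamma(2-\gamma)\Gamma_\omega>0 .$$

*Step 2: Feasibility in every regime.* Let $h=(s-\bar s)/2$, a scalar function with mean zero. For large $R$, define
$$U=U^0+R^{-1}h\,\omega,\qquad X=(G^*-I)U+R\,\omega,\qquad w=b-X .$$
Since $P^*G^*=G^*-I$ on $\mathcal H$ and $P^*$ fixes constants,
$$P^*(X+U)=X.\tag{25}$$
All values of $U^0$ and $X^0$ are orthogonal to $\omega$. Consequently,
$$2U_i'w_i-\frac2\mu|U_i|^2=s_i-2h_i+O(1/R)=\bar s+O(1/R).$$
For large $R$, this is positive for every $i$. Thus $U_i'w_i>0$, and $t_i=|U_i|^2/(\mu U_i'w_i)$ lies in $(0,1)$.

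*Step 3: The regressors.* Define
$$A_i=\frac{U_iU_i'}{\mu U_i'w_i}+\frac{1-t_i}{r-1}\Big(I-\frac{w_iw_i'}{|w_i|^2}\Big).$$
Then $\operatorname{tr}A_i=1$ and $\mu A_iw_i=U_i$. The second summand is positive semidefinite with kernel spanned by $w_i$, and $U_i'w_i\ne0$. Hence $A_i$ is positive definite.

Let $\phi_n(i)$ be a vector from an orthonormal eigenbasis of $A_i$, selected with probability equal to its eigenvalue and multiplied by a random sign. Make these choices independently over $n$ and $i$, and independently of the chain. Then $\phi_n(i)$ has unit length, mean zero, and covariance $A_i$. Take the $e_n$ to be independent $N(0,\sigma^2)$ variables, independent of everything else.

*Step 4: The error.* By Appendix A, we may start the noise-free recursion at $x_0=X_{\alpha_0}$. Suppose that $E[x_n\mid\alpha_n=i]=X_i$ for all $i$. Since $\phi_n$ is independent of $(x_n,\alpha_n)$,
$$E[u_n\mid\alpha_n=i]=\mu A_iw_i=U_i .$$
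The Markov property and (25) give $E[x_{n+1}\mid\alpha_{n+1}=i]=X_i$. By induction, these identities hold for all $n$. Equality in (16) now gives
$$\mu(2-\mu)\sum_{n<N}E\eta_n^2=2N\langle U,b\rangle+E|x_0|^2-E|x_N|^2.\tag{26}$$

Let $\lambda>0$ be the least of the eigenvalues of the $A_i$, and put $q=(1-\mu(2-\mu)\lambda)^{1/2}<1$. By (17) and Minkowski's inequality,
$$(E|x_{n+1}|^2)^{1/2}\le q\,(E|x_n|^2)^{1/2}+\mu\sqrt V .$$
The same inequality holds for $z_n$, with $\sigma$ in place of $\sqrt V$. Both second moments are therefore bounded. By (18), (26), and equality in (19),
$$J=\frac{\mu\sigma^2}{2-\mu}+\frac{2\langle U,b\rangle}{\mu(2-\mu)},\qquad\langle U,b\rangle=\gamma\Gamma_\omega+O(1/R).$$
Let $R\to\infty$ and then $\gamma\uparrow2$. This proves (24), using only signals of the restricted kind described in the theorem. ∎

### E. Proof of Theorem 4.2

Since $B_s=(\Sigma+\kappa I)/2$, the formula for $L_0$ is (7).

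Consider the centered stationary benchmark filter. The conditional means of its state and update satisfy $U=\mu(b-X)$ and $X=P^*(X+U)$, and both lie in $\mathcal H$. Thus $X=(G^*-I)U$ and $b=B^*U$. Apply (16) with equality to each coordinate and take stationary expectations. This gives $\mu(2-\mu)L^\circ=2\langle U,b\rangle$, which completes the proof of (13).

i) Write $B=B_s^{1/2}(I+K)B_s^{1/2}$, where $K^*=-K$. The symmetric part of $B^{-1}$ is
$$B_s^{-1/2}(I+K^*K)^{-1}B_s^{-1/2}.$$
Therefore
$$L^\circ\le L_0\le(1+\|K\|^2)L^\circ.\tag{27}$$
The first inequality is an equality for all $b$ exactly when $K=0$. This is equivalent to $G=G^*$, and hence to $P=P^*$.

ii) It suffices to consider complex scalar functions. We have
$$\langle g,(I-P)g\rangle=\sum_{i,j}\nu_ip_{ij}\,\overline{g_i}(g_i-g_j).$$
The flow $\nu_ip_{ij}$ is balanced at every state. It is therefore a nonnegative combination of simple directed cycles, each of length $\ell\le m$.

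By the discrete Fourier transform, the contribution of one such cycle is a nonnegative combination of the numbers $1-\exp(2\pi\mathrm ik/\ell)$. These lie in the convex sector
$$\{z:|\operatorname{Im}z|\le\cot(\pi/m)\operatorname{Re}z,\ \operatorname{Re}z\ge0\}.$$
Thus $\langle g,(I-P)g\rangle$ lies in this sector.

Taking $g=Gh$ and conjugating shows that $\langle h,Gh\rangle$ lies in the sector for $h\in\mathcal H$. Since $\mu\le1$, so does $\langle h,Bh\rangle$. The eigenvalues of the skew-adjoint operator $K$ therefore have modulus at most $\cot(\pi/m)$. Now (27) gives the bound.

For sharpness, let the chain advance around an $m$-cycle with probability $\varepsilon$, and take $a_j=(\cos(2\pi j/m),0,\dots,0)'$. On the Fourier modes of $b$, the eigenvalues of $B$ are
$$\xi=\varepsilon^{-1}\big(1-\exp(2\pi\mathrm i/m)\big)^{-1}+1/\mu-1$$
and its conjugate. Hence $L_0/L^\circ=|\xi|^2/(\operatorname{Re}\xi)^2$, which tends to $1/\sin^2(\pi/m)$ as $\varepsilon\to0$.

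iii) If $P=P^*$ and $\mu\le1$, then $B_s\succeq G\succ0$. It follows that
$$2\langle b,B_s^{-1}b\rangle\le2\langle b,(I-P)b\rangle=E|\theta_1-\theta_0|^2 .$$
Combine this with (13) and Theorem 3.1. ∎

### F. Proof of Theorem 4.4

The number $M$ solves $M^2=\Delta(M+\sigma^2)$. For the stated step size, $\Delta=\mu M$ and $\mu\sigma^2=(1-\mu)M$. The right side of (14) is therefore at most $M$.

For the lower bound, let $\varphi_n$ be the first coordinate vector, and use only the first coordinate of the parameter. Let the noise be independent $N(0,\sigma^2)$. Let $\alpha_n$ be the stationary random walk on the integers modulo an odd number $m$, with each step a sum of $k$ independent random signs. Put
$$a_i=\sqrt{\Delta/k}\ \operatorname{dist}(i,0).$$
This model belongs to $\mathcal C$.

Fix $\ell\ge2$, and reveal $\alpha_{n-\ell}$ to the estimator at time $n\ge\ell$. Observations up to time $n-\ell$ then carry no further information about $\theta_n$.

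Unless $\alpha_{n-\ell}$ is within $k\ell+1$ of $0$ or $m/2$, the differences
$$S_j=\theta_{n-\ell+j}-\theta_{n-\ell},\qquad1\le j\le\ell,$$
form a random walk with symmetric binomial steps of variance $\Delta$. The probability of the exceptional event tends to zero as $m\to\infty$. Every estimator thus has $J\ge(1-o(1))M_{k,\ell}$, where $M_{k,\ell}$ is the minimum mean square error for $S_\ell$ given noisy observations of $S_1,\dots,S_{\ell-1}$.

Let $g$ be the density of the $\ell-1$ noise variables, and put
$$q_j(y)=E\big[S_\ell^{\,j}\,g\big(y-(S_1,\dots,S_{\ell-1})\big)\big],\qquad j=0,1,2 .$$
Then $M_{k,\ell}=\int(q_2-q_1^2/q_0)\,dy$, and the integrand is nonnegative.

As $k\to\infty$, each $q_j(y)$ converges to its value for a Gaussian walk, by the central limit theorem and bounded fourth moments. Fatou's lemma gives $\liminf_kM_{k,\ell}\ge M_\ell$, where $M_\ell$ is the Gaussian error.

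The Kalman recursion gives
$$M_1=\Delta,\qquad M_{\ell+1}=\Delta+\frac{M_\ell\sigma^2}{M_\ell+\sigma^2},$$
so $M_\ell\uparrow M$. Choose $\ell$, then $k$, then $m$ sufficiently large. ∎

### G. Proof of Theorem 5.1

Use the decomposition $\widehat\theta_n=\bar a+x_n+z_n$ of Appendix A. The orthogonality assumption gives $E[z_n'\varphi_ne_n]=0$. Hence
$$E|z_{n+1}|^2\le E|z_n|^2-2\mu E(\varphi_n'z_n)^2+\mu^2E(e_n-\varphi_n'z_n)^2 .$$
Put $Z^2=N^{-1}\sum_{n<N}E(\varphi_n'z_n)^2$. Summation and Minkowski's inequality give $2Z^2\le\mu(\sigma+Z)^2$. Thus $Z$ is at most the second term of (15).

Let $v_n=b_{\alpha_n}-x_n$, and let $\bar v_n$ be the corresponding noise-free error for the regressors $\bar\varphi_n$. We have
$$v_{n+1}=(I-\mu\varphi_n\varphi_n')v_n+\theta_{n+1}-\theta_n,$$
and similarly for $\bar v_n$. By (17), both $|v_n|$ and $|\bar v_n|$ are at most $(n+1)D$.

The matrix $\varphi_n\varphi_n'-\bar\varphi_n\bar\varphi_n'$ has norm at most $2\delta$. Subtracting the two recursions gives $|v_n-\bar v_n|\le2\delta Dn(n+1)$. Therefore, for $n<N$,
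$$|\varphi_n'v_n-\bar\varphi_n'\bar v_n|\le\delta D(n+1)(2n+1)\le2\delta DN^2 .$$
Inequality (20) applies to $\bar\varphi_n'\bar v_n$. Minkowski's inequality now yields (15). ∎
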